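# Tuning Continual Ridge Regression: The Greedy Oracle Is Inconsistent, and the Current Task Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning methods depend on a regularization strength that must be chosen without access to old data. For high-dimensional continual ridge regression, the proposed benchmark is an oracle that minimizes, at each task, the true average risk on all tasks seen so far. We prove that this oracle can be inconsistent. There are uniformly well-conditioned tasks with common regression coefficients on which its risk stays bounded away from zero forever, and exceeds the risk of the zero estimator by an arbitrarily large factor. We then give a data-driven rule that uses only the current dataset and the previous estimator. For arbitrary task covariances, commuting or not, its estimation error attains the minimax constant of joint training. On identical tasks its prediction risk is exactly minimax among horizon-free schedules, and is strictly smaller in the long run than that of the oracle for every anisotropic spectrum.

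## 1 Introduction

A continual learner receives tasks one at a time and cannot revisit their data. A basic protection against forgetting is to penalize the distance from the previous estimator, and its success depends heavily on the strength of the penalty. The usual way to choose this strength is validation on all tasks, which the learner is not allowed to do.

Zhao, Su and Yang (2025) studied this problem for continual ridge regression with dimension proportional to the sample size. They derived the limiting risk for commuting task covariances and tuned the penalty by a greedy oracle, which minimizes the current average risk at each step. They left two questions open. Is the greedy choice good in the long run? Can the penalty be chosen, with guarantees, from the current dataset and the previous estimator alone?

The natural plan is to estimate the oracle. We show that the oracle is the wrong target, and that one can do better with less information. Our contributions are as follows, where $\kappa$ bounds the condition number of the tasks.

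- **The oracle is inconsistent.** For $\kappa$ above an absolute constant, there is a task sequence on which its average risk never approaches zero. The same holds for every rule that secures a fixed fraction of the best one-step improvement. The failure needs non-commuting covariances and $\kappa\ge3+2\sqrt2$ (Theorem 1).

- **The current task suffices.** We construct an empirical Bayes rule that knows neither the noise level, the covariances, their spectral bounds, nor the task index. On every task sequence its squared error after $t$ tasks is of order $1/t$, with a leading constant that no estimator can improve in the worst case, even with all the data (Theorem 2).

- **The rule beats the oracle.** On identical tasks we find the exact long-run risk of the rule, of the oracle, and a lower bound for all schedules. The rule is within a factor of two of every schedule on every spectrum, and attains the minimax ratio $(\kappa+1)^2/(4\kappa)$ to joint training. It is strictly better than the oracle unless the covariance is isotropic (Theorem 3).

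As in Zhao, Su and Yang (2025), the dimension tends to infinity with the number of tasks fixed. We then let the number of tasks grow.

### 1.1 Related Works

Evron et al. (2022) analyzed forgetting without regularization. Li et al. (2023) and Zhao et al. (2024) studied ridge and matrix penalties under fixed designs. Levinstein et al. (2025) obtained optimal rates from increasing penalties for noiseless tasks in random order. Karpel et al. (2026) and Karpel and Soudry (2026) showed that, with isotropic features and a known horizon $T$, the best constant penalty is of order $T/\ln T$. These works do not estimate the penalty from data. Lee et al. (2024) compared tuning protocols empirically, including validation on the current task and on all seen tasks. The greedy oracle is the idealized form of the latter.

Greedy step sizes are known to be short-sighted on a fixed objective (Wu et al., 2018). Collins-Woodfin et al. (2024) proved that exact line search can be much slower than the Polyak step for noiseless least squares. There the greedy method still converges, whereas in Theorem 1 it does not. Ge et al. (2019) showed that horizon-free SGD loses a factor of order $\kappa/\log\kappa$, for a related condition number. Theorem 3 gives an exact counterpart in our regime.

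Our rule is a sequential form of the classical ridge choice of Hoerl et al. (1975), which is optimal for one task with isotropic coefficients (Dobriban and Wager, 2018). In our setting the error of the previous estimator is far from isotropic, so that argument does not apply. Estimation of the noise level under unknown covariance was studied by Kong and Valiant (2018). Our estimator borrows the convex inversion idea of El Karoui (2008).

### 1.2 Organizations and Notations

Section 2 introduces the model and the tuning rules. Section 3 states the main theorems and gives examples, and Section 4 concludes. The proofs are in the Appendix.

For a $p\times p$ matrix we write $\operatorname{tr}=\operatorname{Tr}/p$. The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. Unless stated otherwise, constants do not depend on $p$, on $t$, or on the task sequence.

## 2 Continual Ridge Regression and Its Tuning

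Task $t$ provides $y_t=X_t\beta+\epsilon_t$ with $X_t\in\mathbb R^{n\times p}$. Starting from $\hat\beta_0=0$, the learner computes

$$\hat\beta_t=\arg\min_b\Big\{\tfrac1n\|y_t-X_tb\|^2+\lambda_t\|b-\hat\beta_{t-1}\|^2\Big\},\qquad \lambda_t\in(0,\infty],$$

where $\lambda_t=\infty$ means no update. The risk under a test covariance $\Theta$ is $R(b;\Theta)=(b-\beta)^\top\Theta(b-\beta)$. The average risk at time $t$ corresponds to $\Theta=M_t:=t^{-1}\sum_{j\le t}\Sigma_j$.

**Assumption 1.** The rows of $X_t$ are $N(0,\Sigma_t)$, the entries of $\epsilon_t$ are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent. Moreover $p/n\to\gamma\in(0,\infty)$ and $\|\beta\|^2\to r^2\in(0,\infty)$.

**Assumption 2.** There are constants $0<c\le C$ with $cI\preceq\Sigma_t\preceq CI$ for all $t$.

These assumptions are in force throughout. Put $\kappa=C/c$ and $\tau=\gamma\sigma^2$. Least squares on all $t$ datasets has limiting average risk asymptotic to $\tau/t$ when the tasks are identical.

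Given $\Sigma$ and $\lambda$, let $h\ge0$ solve $1/h=\lambda+\gamma\operatorname{tr}[\Sigma(I+h\Sigma)^{-1}]$, with $h=0$ if $\lambda=\infty$. We call $h$ the *step*. Set $B=(I+h\Sigma)^{-1}$ and $D=1-\gamma h^2\operatorname{tr}(\Sigma^2B^2)$, and define

$$\mathcal T_{\Sigma,\lambda}(V)=B\Big(V+\frac{h^2\nu}{p}\Sigma\Big)B,\qquad \nu=\frac{\tau+\gamma\operatorname{Tr}(\Sigma BVB)}{D}.\tag{1}$$

Let $V_0=\beta\beta^\top$ and $V_t=\mathcal T_{\Sigma_t,\lambda_t}(V_{t-1})$. Write $E_t=\operatorname{Tr}V_t$ and $\bar R_t=\operatorname{Tr}(M_tV_t)$.

**Lemma 1.** *Let each $\lambda_j$ be deterministic and bounded away from zero as $p\to\infty$. Run the estimator with possibly data-dependent $\hat\lambda_j$ such that $1/\hat\lambda_j-1/\lambda_j\to0$ in probability. Then, for fixed $t$ and bounded deterministic symmetric $\Theta$, we have $R(\hat\beta_t;\Theta)-\operatorname{Tr}(\Theta V_t)\to0$ in probability.*

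Thus $E_t$ and $\bar R_t$ are the asymptotic estimation error and average risk. The lemma iterates the deterministic equivalents of Zhao, Su and Yang (2025).

**Greedy rules.** Let $F_t(\lambda)=\operatorname{Tr}[M_t\mathcal T_{\Sigma_t,\lambda}(V_{t-1})]$. A *rule* here is a deterministic choice of $\lambda_t$ from $\beta,\sigma,\gamma,\Sigma_1,\dots,\Sigma_t$. It is *$\alpha$-greedy*, for $\alpha\in(0,1]$, if for all $t$

$$F_t(\infty)-F_t(\lambda_t)\ge\alpha\big[F_t(\infty)-\inf_\lambda F_t(\lambda)\big].$$

The greedy oracle is the case $\alpha=1$.

**The empirical Bayes (EB) rule.** Our target is

$$\lambda_t=\tau/E_{t-1}.\tag{2}$$

To estimate it, let $z=y_t-X_t\hat\beta_{t-1}$ and $G=X_tX_t^\top/n$. For $v\in[1,2]$ put

$$\hat h(v)=\tfrac1n\operatorname{Tr}(G+vI)^{-1},\qquad \hat\psi(v)=\frac{z^\top(G+vI)^{-1}z}{n\hat h(v)}.$$

Over numbers $a>0$ and nonzero finite measures $\mu$ on $(0,\infty)$, consider the convex function

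$$\Phi(a,\mu)=\int_1^2\Big(\hat\psi(v)-a-\int\frac{s\,d\mu(s)}{1+\hat h(v)s}\Big)^2dv+\frac1{\sqrt n}\int\big(s+s^{-1}\big)\,d\mu(s).$$

Let $(\hat a,\hat\mu)$ be a measurable choice within $1/n$ of the infimum, and set

$$\hat\lambda_t=\frac pn\cdot\frac{\hat a}{\hat\mu((0,\infty))}.\tag{3}$$

This uses only $(X_t,y_t)$ and $\hat\beta_{t-1}$, and is defined also when $p>n$.

## 3 Asymptotics of the Tuned Risk

### 3.1 The Main Theorems

**Theorem 1.** *Fix $\alpha\in(0,1]$.*

*(a) There is $\kappa_0=\kappa_0(\alpha)$ such that, if $\kappa\ge\kappa_0$, some $\varepsilon=\varepsilon(\alpha,\gamma,\sigma,c)>0$ has the following property. For every $\beta$ with $r^2<\varepsilon$ and every $\alpha$-greedy rule, there is a task sequence satisfying Assumption 2 on which*

$$\liminf_{t\to\infty}\ \liminf_{p\to\infty}\ \bar R_t\ \ge\ c\varepsilon/100 .$$

*Here $p$ runs over multiples of four.*

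*(b) If the covariances commute, or if $\kappa<3+2\sqrt2$, every $\alpha$-greedy rule has $\bar R_t=O(1/t)$.*

The proof is in Appendix B.1. The zero estimator has risk at most $Cr^2$, while the bound in (a) does not depend on $r$. So the oracle can be arbitrarily worse than ignoring the data, although none of its updates increases the average risk.

The reason is visible in the greedy step, which for small errors is proportional to the positive part of

$$\ell=\operatorname{Tr}(M_t\Sigma_tV_{t-1})/\operatorname{tr}(M_t\Sigma_t).\tag{4}$$

For commuting tasks, $\ell$ is a weighted average of the eigenvalues of $pV_{t-1}$. Otherwise the weights may have both signs. Some tasks then make $\ell$ very large, and the oracle injects noise into directions that past tasks barely measure. Other tasks make $\ell$ negative, and the oracle refuses to learn while those directions become important. We alternate the two effects forever.

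**Theorem 2.** *(a) Rule (3) satisfies $1/\hat\lambda_t-E_{t-1}/\tau\to0$ in probability for each $t$, where $E_t$ is generated by (2). Hence Lemma 1 applies to it.*

*(b) Suppose that, for some fixed $m$, any $m$ consecutive tasks have mean covariance at least $c_*I$. One may always take $m=1$ and $c_*=c$. Then the EB rule satisfies*

$$\limsup_{t\to\infty}\ \limsup_{p\to\infty}\ tE_t\le\frac{\tau}{c_*},\qquad \limsup_{t\to\infty}\ \limsup_{p\to\infty}\ t\bar R_t\le\frac{C\tau}{c_*}.$$

*(c) Let $\Sigma_t=c_*I$ and $\beta\sim N(0,r^2I/p)$. Every estimator $\tilde\beta$ based on all of the first $t$ datasets satisfies $\|\tilde\beta-\beta\|^2\ge(r^{-2}+c_*t/\tau)^{-1}-o_P(1)$.*

The proof is in Appendix B.2. By (c), the constant $\tau/c_*$ is minimax. In particular, the EB rule has rate $1/t$ on the sequences of Theorem 1(a).

We next compare the two rules instance by instance.

**Assumption 3.** All $\Sigma_t$ equal $\Sigma=\sum_is_iu_iu_i^\top$. The empirical distribution of the $s_i$ converges weakly to $H$, with $\min\operatorname{supp}H=c$. The measures $\sum_i\langle\beta,u_i\rangle^2\delta_{s_i}$ converge weakly to $\mu_0$.

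Write $\langle f\rangle=\int f\,dH$. As $p\to\infty$, recursion (1) becomes a recursion for measures,

$$\mu_t=(1+h_ts)^{-2}\big(\mu_{t-1}+h_t^2\nu_t\,sH\big),\qquad E_t=\int d\mu_t,\quad \bar R_t=\int s\,d\mu_t.\tag{5}$$

We apply both rules to this limit. For a schedule $(\lambda_t)_{t\ge1}$, let $\mathcal E=\limsup_t t\bar R_t/\tau$ be its long-run ratio to joint training. For $k\in\{0,2\}$ define

$$a_k=\inf\Big\{a>\frac1{2c}:\Big\langle s^k\frac{as}{2as-1}\Big\rangle\le\langle s^k\rangle\Big\},\qquad J_*=\inf_{a>1/(2c)}J(a),\quad J(a)=\Big\langle\frac{a^2s^2}{2as-1}\Big\rangle .$$

The function $J$ is the classical variance constant of stochastic approximation with steps $a/t$.

**Theorem 3.** *Suppose Assumption 3 holds.*

*(a) For the EB rule and the greedy oracle, $t\bar R_t/\tau$ converges, respectively, to*

$$\mathcal E_{\rm EB}=\tfrac12\big(1+a_0\langle s\rangle\big),\qquad \mathcal E_{\rm G}=a_2^2\langle s^2\rangle .$$

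*(b) Every schedule, even one that depends on $H$, $\mu_0$ and $\sigma$, has $\mathcal E\ge J_*$.*

*(c) For every $H$ we have $\mathcal E_{\rm EB}\le2J_*$. Over all $H$ on $[c,C]$ with smallest support point $c$,*

$$\max_H\mathcal E_{\rm EB}=\max_HJ_*=\frac{(\kappa+1)^2}{4\kappa}.$$

*(d) If $H$ is not a point mass, then $\mathcal E_{\rm EB}<\mathcal E_{\rm G}$.*

The proof is in Appendix B.3. Theorems 2(b) and 3(b,c) also show that, over arbitrary task sequences, the worst-case average risk of the EB rule is within a factor of four of the best possible horizon-free tuning.

### 3.2 Examples

#### 3.2.1 Isotropic Covariances with Different Scales

Let $\Sigma_t=\delta_tI$. Then $E_t$ is an increasing function of $E_{t-1}$, and it is minimized over $\lambda_t$ at $\tau/E_{t-1}$ (Dobriban and Wager, 2018). By induction, the two rules coincide and are optimal at every horizon. The weakness of the oracle is therefore invisible in isotropic experiments.

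#### 3.2.2 Two Blocks

Let $H=\frac12(\delta_1+\delta_5)$. Then $a_0=(9+\sqrt{41})/20$ and $a_2=(93+\sqrt{1889})/260$, which give

$$J_*\approx1.63,\qquad \mathcal E_{\rm EB}\approx1.66,\qquad \mathcal E_{\rm G}\approx3.58 .$$

The data-driven rule is within two percent of the lower bound, and the oracle has more than twice its risk.

## 4 Conclusions

Exact knowledge of the risk on all seen tasks can lead to an inconsistent choice of regularization. An estimate of the distance to the true coefficients, obtained from the current task alone, leads to a minimax choice.

Several questions remain. Our constant $\kappa_0$ is very large, and we do not know where above $3+2\sqrt2$ consistency is lost. Our guarantees take $p\to\infty$ first, and do not say how fast $t$ may grow with $p$. We also assumed Gaussian data and common coefficients across tasks.

## Appendix A. Technical Results for Main Proofs

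### A.1 Proof of Lemma 1

Let

$$\mathcal L(V)=BVB+\frac{\gamma h^2}{Dp}\operatorname{Tr}(\Sigma BVB)\,B\Sigma B .$$

This map is linear, preserves positivity, and is self-adjoint for the trace inner product. The definition of $h$ gives $\lambda h=1-\gamma h\operatorname{tr}(\Sigma B)=D-\gamma h\operatorname{tr}(\Sigma B^2)$. Together with $B-B^2=hB\Sigma B$, this yields $B-\mathcal L(I)=(\lambda h^2/D)B\Sigma B$. Hence

$$\mathcal T(V)=\mathcal L(V)+\frac{\tau}{\lambda p}\big(B-\mathcal L(I)\big),\qquad B^2\preceq\mathcal L(I)\preceq B.\tag{6}$$

Also $(\lambda+\gamma C)^{-1}\le h\le\lambda^{-1}$ and $\lambda h\le D\le1$.

Write $\hat\Sigma=X_t^\top X_t/n$ and $\eta=1/\lambda$. The update is $\eta(I+\eta\hat\Sigma)^{-1}g$ with $g=X_t^\top(y_t-X_t\hat\beta_{t-1})/n$. It is Lipschitz in $\eta$ with constant $\|g\|=O_P(1)$. The map $\mathcal T$ is also Lipschitz in $\eta$ on bounded sets, uniformly in $p$, because $dh/d\eta=(\lambda h)^2/D\le1$. Passing to subsequences, we may therefore take each $\lambda_j$ constant. The value $\infty$ is trivial.

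Let $e_t=\hat\beta_t-\beta$ and $Q=(\hat\Sigma+\lambda I)^{-1}$. Then $e_t=\lambda Qe_{t-1}+QX_t^\top\epsilon_t/n$, and $e_{t-1}$ is independent of task $t$. In $e_t^\top\Theta e_t$ the cross term is $o_P(1)$, and the noise term equals $\sigma^2n^{-1}\operatorname{Tr}[\Theta(Q-\lambda Q^2)]+o_P(1)$. By Lemma 4,

$$e_t^\top\Theta e_t=e_{t-1}^\top\mathcal L(\Theta)e_{t-1}+\frac\tau\lambda\operatorname{tr}\big[\Theta(B-\mathcal L(I))\big]+o_P(1).$$

The matrix $\mathcal L(\Theta)$ is deterministic and bounded, so (6) and induction on $t$ finish the proof. ∎

### A.2 Small Steps

Let $V\succeq0$ and $E=\operatorname{Tr}V$. For small $h$, expanding (1) gives $\lambda h=1+O(h)$, $\tau\le\nu\le\tau+O(E+h^2)$, and

$$\mathcal T(V)=V-h(\Sigma V+V\Sigma)+\frac{\tau h^2}{p}\Sigma+\Delta,\qquad\|\Delta\|_1=O\big(h^2(E+h)\big).\tag{7}$$

The constants depend only on $c,C,\gamma,\sigma$.

**Lemma 2.** *Let $E=E_{t-1}$ be sufficiently small and let $\ell$ be as in (4). If $\ell\le0$, an $\alpha$-greedy rule has $h=0$. If $\ell>0$, it has $\tau h=\omega\ell$ with $\alpha/3\le\omega\le2-\alpha/3$. For $\alpha=1$, $\omega\to1$ as $E\to0$.*

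**Proof.** By (1), $F_t(\lambda)\ge\tau c^2h^2/(1+hC)^2$, while $F_t(\infty)\le CE$. So any step that does not increase $F_t$ has $h=O(\sqrt E)$. For steps of this size, (7) gives

$$F_t(\lambda)-F_t(\infty)=\operatorname{tr}(M_t\Sigma_t)\big[-2h\ell+\tau h^2(1+O(\sqrt E))\big].$$

If $\ell\le0$ this forces $h=0$. If $\ell>0$ it forces $\omega\le3$, and comparison with the step $\ell/\tau$ gives $\omega(2-\omega)\ge\alpha-O(\sqrt E)$. The remaining claims follow. ∎

The estimate (7) and Lemma 2 hold in the same way for (5), with total variation in place of the trace norm.

### A.3 Estimation from One Task

**Lemma 3.** *If $e=\hat\beta_{t-1}-\beta$ is bounded in probability, then $\hat a\to\sigma^2$ and $\hat\mu((0,\infty))-\|e\|^2\to0$ in probability.*

**Proof.** Condition on $e$ with $\|e\|$ bounded, and drop the index $t$. Let $\mu_e=\sum_i\langle e,u_i\rangle^2\delta_{s_i}$, where $(s_i,u_i)$ are the eigenpairs of $\Sigma$. Let $Q=(\hat\Sigma+vI)^{-1}$. All bounds below are uniform in $v\in[1,2]$.

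Gaussian integration by parts and the identity $1-n^{-1}\operatorname{Tr}(\hat\Sigma Q)=v\hat h$ give

$$I-v\,\mathbb EQ=\mathbb E[\hat\Sigma Q]=\Sigma\,\mathbb E\big[v\hat hQ-n^{-1}Q\hat\Sigma Q\big].$$

As functions of $X$, both $\hat h$ and $e^\top Qe$ are $O(n^{-1/2})$-Lipschitz, so they have variance $O(1/n)$ by the Gaussian Poincaré inequality. Hence $(I+\Sigma\,\mathbb E\hat h)\,v\,\mathbb EQ=I+O(n^{-1/2})$, and

$$v\,e^\top Qe=e^\top(I+\hat h\Sigma)^{-1}e+O_{L^2}(n^{-1/2}).$$

Since $z=\epsilon-Xe$, it follows that

$$\hat h\hat\psi=\sigma^2\hat h+e^\top(I-vQ)e+O_{L^2}(n^{-1/2})=\hat h\Big(\sigma^2+\int\frac{s\,d\mu_e}{1+\hat hs}\Big)+O_{L^2}(n^{-1/2}).$$

Moreover $(2+n^{-1}\operatorname{Tr}G)^{-1}\le\hat h\le1$ and $\hat h^2\le-\hat h'\le1$, where $n^{-1}\operatorname{Tr}G=O_P(1)$. Therefore $\Phi(\hat a,\hat\mu)=O_P(n^{-1/2})$. So the first term of $\Phi$ tends to zero at both $(\sigma^2,\mu_e)$ and $(\hat a,\hat\mu)$, and $\int(s+s^{-1})\,d\hat\mu=O_P(1)$.

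Consider any sequence of outcomes along which these bounds hold with fixed constants. The measures $\hat\mu$ are bounded and tight on $(0,\infty)$, and $\hat a$ is bounded. Along a subsequence, $\hat a\to a$, $\hat\mu\to\mu$, $\mu_e\to\mu'$, and $\hat h$ converges uniformly to a nonconstant continuous positive function. Thus

$$a+\int\frac{s\,d\mu}{1+hs}=\sigma^2+\int\frac{s\,d\mu'}{1+hs}$$

for $h$ in an interval, and by analyticity for all $h>0$. Letting $h\to\infty$ gives $a=\sigma^2$. Multiplying by $h$ and letting $h\to\infty$ again shows that $\mu$ and $\mu'$ have equal mass. ∎

## Appendix B. Main Proofs

### B.1 Proof of Theorem 1

#### B.1.1 Reduction to Four Dimensions

We construct tasks with eigenvalues in $[K^{-2},K^2]$, where $K$ depends only on $\alpha$. This proves (a) with $\kappa_0=K^4$, because the change $(\Sigma_t,\beta,\lambda_t)\mapsto(b\Sigma_t,\beta/\sqrt b,b\lambda_t)$ preserves all risks.

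Take $\Sigma_t=A_t\otimes I_{p/4}$, where $A_t$ is the direct sum of two $2\times2$ blocks. Let $S_t=\sum_{j\le t}A_j$. Let $\bar V$ be the $4\times4$ partial trace of $V$ over the second factor, so that $E=\operatorname{Tr}\bar V$. We will have $\bar V=U\oplus Y$ at all times. The block $U$ carries the error, and the small block $Y$ is used to stop the learner.

For a task $A$, with $S$ including that task, put $L=\ell/4=\operatorname{Tr}(SA\bar V)/\operatorname{Tr}(SA)$. By Lemma 2, $\bar V$ is unchanged if $L\le0$. If $L>0$, then $h=4\omega L/\tau$ with $\omega\in[\alpha/3,2-\alpha/3]$, and (7) gives

$$\bar V_{\rm new}=\bar V+h\big[-(A\bar V+\bar VA)+\omega LA+\Delta'\big],\qquad \|\Delta'\|=O(E^2).\tag{8}$$

After $K$ is fixed, choose $\varepsilon\le\tau$ so small that, whenever $E\le10\varepsilon$, Lemma 2 applies and

$$\|\Delta'\|\le E/K^3,\qquad h\le K^{-3},\qquad h\nu/4\le(2-\alpha/4)L\quad\text{if }L>0.\tag{9}$$

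From here to the end of B.1.4, $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$, with constants depending only on $\alpha$.

#### B.1.2 The Building Blocks

Let $f_\pm=(\cos\frac\pi8,\pm\sin\frac\pi8)^\top$ and $g_\pm=(\sin\frac\pi8,\mp\cos\frac\pi8)^\top$. Then $f_+^\top g_+=0$ and $f_+^\top f_-=g_+^\top f_-=1/\sqrt2$. Put $\xi=\lceil10^8/\alpha\rceil$, $q=\xi^2+3$, $z_\pm=(1,\pm\frac1{2q})^\top$, and

$$W_\pm=I+(f_\pm+\xi g_\pm)(f_\pm+\xi g_\pm)^\top,\qquad P_\pm=f_\pm f_\pm^\top+\xi^{-2}I,$$

$$N_\pm=\begin{pmatrix}1&\pm q\\ \pm q&2q(q+1)\end{pmatrix},\qquad Z_\pm=z_\pm z_\pm^\top+\iota I .$$

These matrices are positive definite, and reflection of the second coordinate exchanges the two signs.

We have $qW_--W_+\succeq I$. Also $qN_--N_+\succ0$, since its determinant is $q(q+1)(q^2-5q+2)$ and its diagonal is positive. From $N_-z_+=(\frac12,1)^\top$ and $N_+z_+=(\frac32,2q+1)^\top$ we obtain $z_+^\top N_-(qN_--N_+)z_+=-(3q+7)/4$. So we can fix $\iota>0$ such that

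$$\operatorname{Tr}[N_-(qN_--N_+)Z_+]\le-2,\qquad\operatorname{Tr}(N_+Z_+)\le3,\qquad\operatorname{Tr}Z_+\le\tfrac32.\tag{10}$$

Since $W_+f_+=2f_++\xi g_+$, every $U\succeq0$ satisfies

$$\operatorname{Tr}(W_+P_+U)\ge\xi f_+^\top Ug_+,\qquad\text{and also}\quad\operatorname{Tr}(W_+P_+)\le4.\tag{11}$$

Finally, fix $\zeta\in(0,\frac14]$ with $\zeta\|N_-(qN_--N_+)\|\le\frac12$.

Call the state *ready* with parameters $(+,s,\rho)$ if $s$ is an integer, $\rho\le\varepsilon$, $s\rho\ge\tau K^{3/2}$, and

$$S=s(W_+\oplus KN_+),\qquad\|U-\rho f_-f_-^\top\|\le\rho/4,\qquad\operatorname{Tr}Y\le2\rho/K .$$

Readiness with sign $-$ is defined by reflection.

#### B.1.3 One Round

We pass from a ready state $(+,s,\rho)$ to a ready state $(-,qs,\rho')$, where $\rho'=\min(2\rho,\varepsilon)$. There are three stages. Within a stage, $u$ is the sum of the steps $h$ taken so far.

The first two stages use tasks of norm $O(1)$, and we will see that they use $O(sK^{-1/2})$ tasks. We argue by induction on the steps, under the hypothesis that at most $sK^{-1/4}$ tasks have been used. This hypothesis gives $S/s=(W_+\oplus KN_+)+o(1)$.

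**Stage 1: shrinking both blocks.** Present $A=aI_2\oplus I_2$ until $u\ge(\ln16)/(2a)$. The constant $a\in(0,1]$ is chosen below, before $K$.

Put $y=K\operatorname{Tr}(N_+Y)$, so that initially $y\le2\|N_+\|\rho$. Assume inductively that $\rho/100\le\operatorname{Tr}U\le2\rho$ and $y=O(\rho)$. Then

$$L=(1+o(1))\frac{a\operatorname{Tr}(W_+U)+y}{K\operatorname{Tr}N_+},$$

which is of exact order $\rho/K$. By (8) and (9), for large $K$,

$$U_{\rm new}=(1-2ah)U+h\,O(\rho/K),\qquad y_{\rm new}\le(1-\alpha h/4)\,y+C_1ah\rho,$$

where $C_1$ does not depend on $a$. Hence

$$U=e^{-2au}U_{\rm start}+o(\rho),\qquad y\le\big(2\|N_+\|e^{-\alpha u/4}+4C_1a/\alpha\big)\rho .$$

This confirms the inductive bounds. Each step is of order $\rho/(\tau K)$, so the stage uses $O(\tau K/\rho)=O(sK^{-1/2})$ tasks.

Readiness gives $\|U_{\rm start}\|\le5\rho/4$ and $f_+^\top U_{\rm start}\,g_+\ge\rho/4$. Choosing $a$ small enough, the final blocks satisfy

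$$\|U_1\|\le\tfrac5{64}\rho+o(\rho),\qquad f_+^\top U_1g_+\ge\tfrac1{64}\rho-o(\rho),\qquad K\operatorname{Tr}Y_1\le\zeta\rho.\tag{12}$$

**Stage 2: injecting noise.** Present $A=P_+\oplus K^{-1}Z_+$ until $x:=\sum h\omega L$ reaches $\rho'$. Assume inductively that $\|U\|\le4\rho$, $f_+^\top Ug_+\ge\rho/100$ and $Y=O(\rho/K)$.

By (10) and (11), $\operatorname{Tr}(SA)/s\le8$ and $\operatorname{Tr}(SA\bar V)/s\ge\xi\rho/100-o(\rho)$. Thus $\xi\rho/1000\le L\le O(\rho)$. Each step adds $o(\rho)$ to $x$, so $x\le\rho'+o(\rho)\le3\rho$, and

$$u\le\frac{9000}{\alpha\xi}<10^{-4}.$$

Summing (8), and using $\|P_+\|\le2$,

$$\|U-U_1-xP_+\|\le17u\rho\le\rho/500,\qquad KY=KY_1+xZ_++o(\rho).$$

Since $f_+^\top P_+g_+=0$, these estimates and (12) confirm the inductive bounds. The stage uses $O(1+\tau/\rho)$ tasks, and ends with

$$\|U_2-\rho'f_+f_+^\top\|\le\rho'/4,\qquad KY_2=KY_1+\rho'Z_++o(\rho),\qquad\operatorname{Tr}Y_2\le2\rho'/K.\tag{13}$$

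**Stage 3: changing the average while the learner is stopped.** Let $S'$ be the current sum of tasks. Present $s$ copies of

$$A=q(W_-\oplus KN_-)-S'/s=\big[(qW_--W_+)\oplus K(qN_--N_+)\big]+o(1).$$

This matrix is block diagonal and positive definite. Let $\bar V=U_2\oplus Y_2$. Since $\operatorname{Tr}(A^2\bar V)\ge0$, for $1\le j\le s$ we have

$$\operatorname{Tr}[(S'+jA)A\bar V]\le\operatorname{Tr}[(S'+sA)A\bar V]=qs\Big(O(\rho)+K\operatorname{Tr}\big[N_-(qN_--N_+)KY_2\big]\Big).$$

By (10), (12), (13) and the choice of $\zeta$, the last trace is at most $-\rho$. So $L<0$ for large $K$, and $\bar V$ stays fixed throughout the stage. At its end $S=qs(W_-\oplus KN_-)$. By (13), the state is ready with parameters $(-,qs,\rho')$.

#### B.1.4 Starting the Construction

Let $\rho=\|\beta\|^2<\varepsilon$. Choose the basis so that $\beta=\sqrt\rho\,(f_-^\top,0,0)^\top\otimes e_1$, where $e_1$ is the first coordinate vector. Then $U=\rho f_-f_-^\top$ and $Y=0$.

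Present $s=\lceil\tau K^{3/2}/\rho\rceil$ copies of $A=W_+\oplus KN_+$. As long as $\|U\|\le2\rho$,

$$L=\operatorname{Tr}(A^2\bar V)/\operatorname{Tr}(A^2)\le C_2\rho/K^2+\|Y\| .$$

Put $\theta=8C_2\rho/(\alpha K^2)$. If $Y\preceq\theta I$, then (9) gives $h\nu/4\le(2-\alpha/4)(1+\alpha/8)\theta\le2\theta$. By the exact recursion (1),

$$Y_{\rm new}\preceq\theta\,(I+2hKN_+)(I+hKN_+)^{-2}\preceq\theta I .$$

So $L=O(\rho/K^2)$ throughout, and $u=O(K^{-1/2})$. By (8), $U=\rho f_-f_-^\top+o(\rho)$. The state is ready with parameters $(+,s,\rho)$.

Now repeat the round forever, with alternating signs. All tasks have eigenvalues in $[K^{-2},K^2]$ for large $K$. In each round $\rho/100\le E\le10\rho$, which also justifies the use of (9). After a number of tasks that is bounded in $p$, the parameter $\rho$ equals $\varepsilon$. From then on $\bar R_t\ge K^{-2}\varepsilon/100$. This proves (a).

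#### B.1.5 The Consistent Cases

In both cases of (b) there is $c'>0$ with $x^\top M_t\Sigma_tx\ge c'\|x\|^2$ for all $x$. For commuting matrices take $c'=c^2$. Otherwise we use the argument of Strang (1962). By the Kantorovich inequality, $M_tx$ and $\Sigma_tx$ each make an angle at most $\phi$ with $x$, where $\cos\phi=2\sqrt\kappa/(1+\kappa)$. For $\kappa<3+2\sqrt2$ we have $2\phi<\pi/2$, so $c'=c^2\cos2\phi$ works.

Apply (7) with $h$ a small multiple of $\min(E_{t-1},1)$. This shows that, for some $b\in(0,\frac12)$,

$$\bar R_t\le x-bx\min(x,1),\qquad x=F_t(\infty)\le(1+\kappa/t)\bar R_{t-1}.$$

The upper bound for $\bar R_t$ is increasing in $x$. So $\bar R_{t-1}\le K'/(t-1)$ implies

$$\bar R_t\le\frac{K'}t\Big(1+\frac{2\kappa+2}t\Big)\Big(1-\frac{b\min(K',t)}t\Big)\le\frac{K'}t$$

once $b\min(K',t)\ge2\kappa+2$. Induction with a large $K'$ proves (b). ∎

### B.2 Proof of Theorem 2

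Part (a) follows by induction on $t$. Lemma 1 gives $\|\hat\beta_{t-1}-\beta\|^2-E_{t-1}\to0$, and Lemma 3 then gives the claim at time $t$.

For (b) we study (2), under which $\tau/\lambda_t=E_{t-1}$.

**Step 1: the rate.** Let $\zeta_t=h_tc/(1+h_tc)$, so that $B_t\preceq(1-\zeta_t)I$. Fix a time $j$. Put $U_j=V_j$ and $\theta_j=2E_j$, and for $t>j$ let

$$U_t=\mathcal L_t(U_{t-1}),\qquad\theta_t=(1-\zeta_t/4)\,\theta_{t-1}.$$

By (6), $\operatorname{Tr}U_t\le(1-\zeta_t)\operatorname{Tr}U_{t-1}$, so $\operatorname{Tr}U_t\le\theta_t/2$. We claim that $V_t\preceq U_t+\theta_tI/p$.

Suppose this holds at time $t-1$, and write $\theta=\theta_{t-1}$ and $E=E_{t-1}\le3\theta/2$. By (6),

$$p(V_t-U_t)\preceq\theta\mathcal L(I)+E\big(B-\mathcal L(I)\big)=\theta I-\Big(\theta-\frac E2\Big)\big(I-\mathcal L(I)\big)-\frac E2\big(I-2B+\mathcal L(I)\big).$$

Here $\theta-E/2\ge\theta/4$, $\;I-\mathcal L(I)\succeq\zeta_tI$, and $I-2B+\mathcal L(I)\succeq(I-B)^2$. This proves the claim, and therefore

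$$E_t\le3E_j\prod_{i=j+1}^t(1-\zeta_i/4).$$

In particular $E_t\le3E_j$ for all $j\le t$. The errors are thus bounded, and for some $b>0$ we have $\zeta_i/4\ge3bE_{i-1}\ge bE_t$ whenever $i\le t$. With $j=\lfloor t/2\rfloor$ and $x_t=tE_t$, we get $x_te^{bx_t/2}\le9x_j$. So either $x_t\le x_j$ or $x_t\le(2\ln9)/b$. Hence $E_t=O(1/t)$.

Conversely, $E_t\ge E_{t-1}(1+CE_{t-1}/\tau)^{-2}$ gives $1/E_t=O(t)$. Thus $E_t$ and $h_t$ are of exact order $1/t$, uniformly in $p$.

**Step 2: an isotropic floor.** Fix $0<\delta<c/(4C)$. Let $\vartheta=\frac12-\delta$ and $\phi_t=p\lambda_{\min}(V_t)$. For $t\ge t_\delta$ we have

$$h_t\nu_t\ge h_t\lambda_tE_{t-1}\ge\vartheta E_{t-1}(2+h_tC).$$

Now $(\phi+h^2\nu s)/(1+hs)^2\ge\phi$ whenever $h\nu\ge\phi(2+hs)$. So (1) yields

$$\phi_t\ge\min(\phi_{t-1},\vartheta E_{t-1}).\tag{14}$$

Call $t$ *good* if $\phi_t\ge\vartheta E_t$. If $t-1$ is good, write $E=E_{t-1}$ and $V_{t-1}=\vartheta EI/p+W$, where $W\succeq0$ and $\operatorname{Tr}W\ge E/2$. By (7) and $\tau h_t=E(1+O(E))$,

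$$E_t=E-\frac E\tau\big[2\operatorname{Tr}(\Sigma_tW)-2\delta E\operatorname{tr}\Sigma_t\big]+O(E^3).\tag{15}$$

The bracket is at least $cE/2$. Enlarging $t_\delta$, we get $E_t\le E_{t-1}$, and then (14) shows that $t$ is good.

A good time must occur. Until one does, $\phi_t$ is nondecreasing after $t_\delta$ by (14). By (1), $\phi_{t_\delta}\ge\tau ch_{t_\delta}^2/(1+Ch_{t_\delta})^2$, which is bounded below uniformly in $p$. On the other hand, $\phi_t\le E_t=O(1/t)$. Hence all times beyond a constant are good.

**Step 3: the constant.** Over $m$ consecutive steps, $W$ changes by $O(E^2)$ in trace norm. Summing (15) over these steps gives

$$E_{t+m}\le E_t-\frac{m(c_*-2\delta C)}\tau E_t^2+O(E_t^3).$$

So $1/E_{t+m}\ge1/E_t+m(c_*-2\delta C)/\tau-O(1/t)$. Sum this inequality, let $t\to\infty$, and then let $\delta\to0$. Together with $\bar R_t\le CE_t$, this proves (b).

**Step 4: the lower bound.** In (c), the posterior of $\beta$ is Gaussian with covariance $\Gamma$, where $\Gamma^{-1}=pr^{-2}I+\sigma^{-2}\sum_{j\le t}X_j^\top X_j$. We have

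$$\operatorname{Tr}\Gamma\ge p^2/\operatorname{Tr}\Gamma^{-1}\to(r^{-2}+c_*t/\tau)^{-1},\qquad\operatorname{Tr}\Gamma^2\le r^4/p .$$

By Anderson's inequality, given the data, $\|\tilde\beta-\beta\|^2$ is stochastically at least $\|N(0,\Gamma)\|^2$. Chebyshev's inequality completes the proof. ∎

### B.3 Proof of Theorem 3

Let $u_t=h_1+\dots+h_t$. By (5), $\bar R_t\ge\bar R_0e^{-2Cu_t}$. So $u_t\to\infty$ whenever $\bar R_t\to0$.

#### B.3.1 Exact Limits

Take $k=0$ for the EB rule and $k=2$ for the oracle. Put $\ell_t=\int s^kd\mu_{t-1}/\langle s^k\rangle$, which is of the same order as $E_{t-1}$. Both rules have $E_t\to0$, by Theorem 2(b) and by the argument of B.1.5. By (7) and Lemma 2, $\tau h_t=\ell_t(1+o(1))$ and

$$\mu_t-\mu_{t-1}=h_t\big(-2s\mu_{t-1}+\ell_t\,sH\big)+o(h_t\ell_t)$$

in total variation.

Given $t_i\to\infty$, define $m_i(x)=\mu_t/\ell_{t_i}$ for $u_t\le u_{t_i}+x<u_{t+1}$. One step changes $\mu_t$ by $O(h_t)$ times its mass. By the Arzelà–Ascoli theorem, a subsequence of $m_i$ converges weakly, locally uniformly in $x\in\mathbb R$, to a nonnegative solution of

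$$m'(x)=-2s\,m(x)+\ell(x)\,sH,\qquad\ell(x)=\frac{\int s^k\,dm(x)}{\langle s^k\rangle},\qquad\ell(0)=1.\tag{16}$$

We show that necessarily $\ell(x)=e^{-x/a_k}$.

The measure $e^{2sx}m(x)$ is increasing in $x$. Let $m_*$ be its limit as $x\to-\infty$. Integrating (16) gives the renewal equation

$$\ell(x)=f(x)+\int_0^\infty w(y)\,\ell(x-y)\,dy,\qquad f(x)=\frac{\int s^ke^{-2sx}dm_*}{\langle s^k\rangle},\quad w(y)=\frac{\langle s^{k+1}e^{-2sy}\rangle}{\langle s^k\rangle}.$$

Since $c\in\operatorname{supp}H$, the function $w(y)e^{2(c+\delta)y}$ is bounded below for every $\delta>0$. If $m_*$ charged $(c,C]$, the integral would therefore diverge. So $f(x)=be^{-2cx}$ with $b\ge0$.

Let $\hat w(z)=\int_0^\infty w(y)e^{zy}dy$. This equals $\langle s^{k+1}/(2s-z)\rangle/\langle s^k\rangle$ for $z\le2c$, and is infinite for $z>2c$. It is increasing, with $\hat w(0)=\frac12$. Iterating the renewal equation gives $\ell\ge f\sum_{j\ge0}\hat w(2c)^j$. There are two cases.

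- If $\hat w(2c)\ge1$, then $b=0$. By Lemma 5, $\ell(x)=e^{-zx}$ with $\hat w(z)=1$, that is, $z=1/a_k$.
- If $\hat w(2c)<1$, then $a_k=1/(2c)$. The function $\ell-f/(1-\hat w(2c))$ is a nonnegative solution of the homogeneous equation. It vanishes by Lemma 5, since $\hat w=1$ has no root.

In both cases $\ell(x)=e^{-x/a_k}$.

Let $h(u)=h_t$ on $(u_{t-1},u_t]$. We have shown that $h(u+x)/h(u)\to e^{-x/a_k}$ locally uniformly as $u\to\infty$. In particular, $h(u)/h(u-1)$ is eventually bounded by a constant below one. Dominated convergence then gives

$$th_t=\int_0^{u_t}\frac{h(u_t)}{h(u_t-x)}\,dx\to a_k .$$

It remains to compute $R(x)=\int s\,dm(x)$ at $x=0$. For $k=0$, integrating (16) gives $\ell'=-2R+\ell\langle s\rangle$, so $R(0)=(\langle s\rangle+1/a_0)/2$. For $k=2$ it gives $R'=-\ell\langle s^2\rangle$, and $R(\infty)=0$, so $R(0)=a_2\langle s^2\rangle$. Since $t\bar R_t/\tau\to a_kR(0)$, part (a) follows.

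#### B.3.2 A Lower Bound for All Schedules

Suppose $\mathcal E<\Lambda<\infty$. Deleting the tasks with $h_t=0$ cannot increase $\mathcal E$, so assume $h_t>0$. By (5), $\bar R_t\ge\tau(h_tc)^2/(1+h_tc)^2$, so $h_t\to0$. Also, by (5),

$$\bar R_t\ge\tau\sum_{j\le t}h_j^2\,\Psi(u_t-u_{j-1}),\qquad\Psi(x)=\langle s^2e^{-2sx}\rangle .$$

Let $N(u)$ be piecewise linear with $N(u_t)=t$, so that $N'=1/h_j$ on $(u_{j-1},u_j)$. Put $\varphi=\ln N$. The bound $\bar R_t\ge\bar R_0e^{-2Cu_t}$ gives $\varphi(u)\le2Cu+O(1)$.

Fix $X>0$. Since $h_j\to0$, there is $U_0$ such that, for all $u\ge U_0$,

$$\int_0^X\Psi(x)\exp\big\{\varphi(u)-\varphi(u-x)-\ln\varphi'(u-x)\big\}\,dx=N(u)\int_0^X\frac{\Psi(x)}{N'(u-x)}\,dx\le\Lambda .$$

We average this over $u\in[U_0,U]$. The average of $\varphi(u)-\varphi(u-x)$ is at least $[x\varphi(U-X)-O(1)]/(U-U_0)$. By concavity, the average of $\ln\varphi'(u-x)$ is at most $\ln[\varphi(U)/(U-U_0)]$, if $U_0$ is large.

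The function $\varphi$ is increasing and grows at most linearly. So we can let $U\to\infty$ along a sequence on which $\varphi(U)-\varphi(U-X)$ is bounded and $\varphi(U)/U\to z_X\in[0,2C]$. Jensen's inequality for the exponential then gives

$$\int_0^X\Psi(x)e^{z_Xx}dx\le\Lambda z_X .$$

Let $X\to\infty$ along a sequence with $z_X\to z$. By Fatou's lemma, $\int_0^\infty\Psi(x)e^{zx}dx\le\Lambda z$. This forces $0<z\le2c$, and it says that $J(1/z)\le\Lambda$. If $z=2c$, then $J(1/z)\ge J_*$ by monotone convergence. Hence $J_*\le\Lambda$, which proves (b).

#### B.3.3 Comparison of the Constants

With $y=2as-1$ we have $J(a)=\langle y+2+1/y\rangle/4$. The condition defining $a_0$ reads $\langle1/y\rangle\le1$. It holds at $a=1/c$, so $a_0\le1/c$ and

$$\mathcal E_{\rm EB}\le\tfrac12\big(1+\langle s\rangle/c\big)\le2J_* .$$

If $a_0=1/(2c)$, then $\mathcal E_{\rm EB}\le(2+\kappa)/4$. Otherwise $\langle1/y\rangle=1$ at $a=a_0$. In that case $y\in[y_1,y_2]$, where $y_1=2a_0c-1$ and $y_2=\kappa(1+y_1)-1$. Averaging the inequality $y+y_1y_2/y\le y_1+y_2$ gives

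$$\langle y\rangle\le\kappa-1+2y_1-\kappa y_1^2\le\kappa-1+1/\kappa .$$

So in both cases $\mathcal E_{\rm EB}\le(\kappa+1)^2/(4\kappa)$.

For $H=(\delta_c+\kappa\delta_C)/(\kappa+1)$ and $a=(c+C)/(2cC)$, the variable $y$ takes the values $1/\kappa$ and $\kappa$. Here $J(a)=(\kappa+1)^2/(4\kappa)$, and $4aJ'(a)=\langle(y+1)(1-y^{-2})\rangle=0$. Since $J$ is convex, $J_*=J(a)$. With $J_*\le\mathcal E_{\rm EB}$, this proves (c).

For (d), let $Y=2a_2s-1$ and $Z=\langle1/Y\rangle$. The condition defining $a_2$ holds at $a_2$ itself, by monotone convergence, and it reads $Z\le\langle Y^2\rangle+\langle Y\rangle-1$. By (a), the inequality $\mathcal E_{\rm EB}<\mathcal E_{\rm G}$ is equivalent to $a_0<ba_2$, where

$$b-1=\frac{\langle Y^2\rangle+\langle Y\rangle-2}{\langle Y\rangle+1}\ \ge\ \max\Big\{\frac{Z-1}{\langle Y\rangle+1},\ \frac{(\langle Y\rangle-1)(\langle Y\rangle+2)}{\langle Y\rangle+1}\Big\}.$$

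Since $H$ is not a point mass, $Z\langle Y\rangle>1$.

If $Z\le1$, then $a_0\le a_2$ and $\langle Y\rangle>1$. So $b>1$, and the claim follows.

If $Z>1$, then $b-1\ge(Z-1)/(Z+1)$. This follows from the first bound when $\langle Y\rangle\le Z$, and from the second otherwise. The function $g(x)=x/(b+(b-1)x)$ is strictly concave, and $g(Z)\le1$. Therefore

$$\Big\langle\frac1{2ba_2s-1}\Big\rangle=\langle g(1/Y)\rangle<g(Z)\le1,$$

so $a_0<ba_2$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 4** (Couillet and Liao, 2022, Theorem 2.6; Zhao, Su and Yang, 2025, Appendix A.1). *Fix $\lambda>0$, and let $Q=(X_t^\top X_t/n+\lambda I)^{-1}$. For bounded deterministic symmetric $\Theta$, the matrices*

$$\lambda Q-B\qquad\text{and}\qquad\lambda^2Q\Theta Q-\mathcal L(\Theta)$$

*have vanishing quadratic forms in bounded deterministic vectors, and vanishing normalized traces against bounded deterministic matrices.*

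The second statement is the published formula after substituting $1+\gamma\operatorname{tr}(\Sigma B)/\lambda=1/(\lambda h)$.

**Lemma 5** (Deny, 1960; Lau and Rao, 1982). *Let $w$ be a positive integrable function on $(0,\infty)$. Suppose a continuous function $g\ge0$ satisfies $g(x)=\int_0^\infty w(y)g(x-y)\,dy$ for all $x\in\mathbb R$. Then either $g=0$, or $g(x)=g(0)e^{-zx}$ with $\int_0^\infty w(y)e^{zy}dy=1$.*
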